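# A Short Proof of the k-NN Guarantee for Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahri, Jiang and Gupta (2020) showed that the $k$-nearest neighbor vote recovers the Bayes-optimal label uniformly away from the decision boundary, even when well-separated corrupted examples are added to the sample. This note gives a short, self-contained proof. It applies Markov's inequality once, to one explicit random variable, and needs one lemma of linear algebra. No uniform convergence theorem is used. The proof also allows a wider range of $k$, and the paper's two other theorems follow by substitution.

## 1. Introduction

A training label that disagrees with the labels around it is a natural candidate for removal. Bahri, Jiang and Gupta (2020), hereafter BJG, gave this rule a finite-sample justification. Their main result (their Theorem 1) says that, with high probability, the $k$-NN vote equals the Bayes-optimal label at every point with margin at least $\Delta$, provided the corrupted examples are far enough apart.

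The difficulty is that the conclusion must hold at all such points at once. The usual treatment relies on Vapnik–Chervonenkis (VC) theory. We instead write down a nonnegative random variable $W$, depending only on the clean sample, such that $W<1$ forces the conclusion and $\mathbb E W\le\delta$.

This note contributes:

- A complete elementary proof of BJG's main theorem (Theorem 1 and Corollary 1). It covers distance ties, unbounded densities, and corrupted examples chosen after seeing the clean sample.
- The factor $\log(n/\delta)$ in place of $\log^2(1/\delta)\log n$ in the lower bound on $k$. This also repairs the original statement for $\delta$ near $1$ (Remark 1).
- BJG's rates of convergence as direct consequences, without their polynomial lower bound on $k$ (Theorems 2 and 3).

## 2. Related Work

Section 2.1 covers label noise. Section 2.2 compares the proof with earlier ones and credits its ingredients.

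### 2.1 Training with noisy labels

**Data Cleaning:** Editing a sample by a nearest neighbor vote goes back to Wilson (1972). BJG apply it to a learned representation. The corruption model used here is theirs, as is the idea that separation leaves the corrupted neighbors outvoted. Shubham et al. (2026) use their guarantee in a study of subset selection.

**Random Label Noise:** Gao et al. (2016) and Reeve and Kabán (2019) analyze nearest neighbor rules when labels are flipped at random.

### 2.2 $k$-nearest neighbor theory

**Uniform Bounds:** BJG state that their bounds build on Jiang (2019). Their appendix was not available to us, so we compare with that paper and with the related uniform analyses of Kpotufe (2011) and Xue and Kpotufe (2018). These share a plan, which we keep: bound the $k$-NN radius, then condition on the features and control every possible neighbor set. The simplification lies in what each part requires.

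| Task | Earlier arguments | This note |
|---|---|---|
| Bound all $k$-NN radii | A relative VC inequality, which rests on symmetrization, Sauer's lemma and the VC dimension of balls | The mean of one integral |
| Count neighbor sets | An arrangement of bisecting hyperplanes, or Sauer's lemma and the VC dimension of balls | A vertex of a polyhedron |
| Control the votes | A bias–variance decomposition and a concentration inequality | The mean of $e^{-\Delta\sigma}$ for a random sign $\sigma$ |

Jiang's radius bound imports the VC inequality from Chaudhuri and Dasgupta (2010). The more general results of Portier (2021) and Bettinger, Portier and Saumard (2026) also use VC theory. We know of no earlier proof of BJG's theorem that avoids it.

**Borrowed Ideas:** Chaudhuri and Dasgupta (2014) combine Fubini's theorem with Markov's inequality to bound the mass of the points where $k$-NN fails. We use the same device, noting that one point with a large radius forces a whole ball of points with sparse neighborhoods. This is an averaged form of the net arguments for random coverings (Reznikov and Saff, 2015; Penrose, 2021). Exponential moments are used as in Chernoff (1952). Lemma 1 is a weak form of a classical count (Cover, 1965). We prove it by the standard lifting of balls to halfspaces and the vertex argument from threshold logic (Muroga, Toda and Takasu, 1961).

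## 3. $k$-NN Filtering Algorithm

Throughout, $B(x,r)$ is the closed Euclidean ball in $\mathbb R^D$, $n$ and $k$ are positive integers, and logarithms are natural.

**Definition 1 ($k$-NN).** Given a labeled sample of size at least $k$, let $r_k(x)$ be the least $r$ for which $B(x,r)$ contains at least $k$ examples. Let $N_k(x)$ consist of all examples in $B(x,r_k(x))$. The prediction $\eta_k(x)$ is a most frequent label in $N_k(x)$.

The filter keeps an example $(x,y)$ when $y=\eta_k(x)$.

## 4. Theoretical Analysis

The clean examples $(x_1,y_1),\dots,(x_n,y_n)$ are independent draws from a distribution $\mathcal F$ on $\mathcal X\times\{0,1\}$, where $\mathcal X\subseteq\mathbb R^D$ is compact. The features have law $\mu$ with density $p$. Write $\eta(x)=\mathbb P(y=1\mid x)$, and let $\eta^*(x)=1[\eta(x)\ge\frac12]$ be the Bayes-optimal label. A *corrupted set* is a finite set $C\subseteq\mathcal X$ with an arbitrary label at each point. The $k$-NN rule is computed from the clean examples together with $C$.

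The assumptions are those of BJG. The first two give every small ball enough mass.

**Assumption 1 (Support regularity).** For some $\omega,r_0>0$, we have $\mathrm{Vol}(\mathcal X\cap B(x,r))\ge\omega\,\mathrm{Vol}(B(x,r))$ whenever $x\in\mathcal X$ and $0<r<r_0$.

**Assumption 2 (Density bounded from below).** $p_0:=\inf_{\mathcal X}p>0$.

The third makes nearby points have similar label distributions.

**Assumption 3 (Hölder continuity).** For some $0<\alpha\le1$ and $C_\alpha>0$, we have $|\eta(x)-\eta(x')|\le C_\alpha|x-x'|^\alpha$ on $\mathcal X$.

**Definition 2 (Minimum pairwise distance).** $S_2(C)$ is the least distance between two distinct points of $C$, or $\infty$ if $|C|\le1$.

**Definition 3 (Margin region).** $\mathcal X^\Delta:=\{x\in\mathcal X:|\eta(x)-\frac12|\ge\Delta\}$.

With $v_D$ the volume of the unit ball, we fix three constants that depend only on $\mathcal F$:

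$$
c:=\omega p_0v_D,\qquad a:=\min\Big\{r_0,\ \tfrac15,\ \tfrac12(2C_\alpha)^{-1/\alpha}\Big\},\qquad K_u:=\frac{c\,a^D}{4}.
$$

The main result follows. All proofs are in the Appendix.

**Theorem 1 (Fixed $\Delta$).** *Under Assumptions 1–3, let $\Delta>0$, $0<\delta<1$, and*

$$
\frac{(3D+8)\log(n/\delta)}{\Delta^2}\ \le\ k\ \le\ K_u\,\Delta^{D/\alpha}\,n. \tag{1}
$$

*With probability at least $1-\delta$, we have $\eta_k(x)=\eta^*(x)$ for every $x\in\mathcal X^\Delta$ and every corrupted set $C$ satisfying*

$$
k\le K_u\,S_2(C)^D\,n. \tag{2}
$$

*Equivalently, a label at such a point $x$ matches the $k$-NN prediction exactly when it is Bayes-optimal.*

BJG's formulation is a special case.

**Corollary 1 (Theorem 1 of BJG).** *Under Assumptions 1–3, let $\Delta>0$, $0<\delta\le\frac12$ and $K_l:=4(3D+8)$. If*

$$
K_l\,\Delta^{-2}\log^2(1/\delta)\log n\ \le\ k\ \le\ K_u\min\{S_2(C)^D,\Delta^{D/\alpha}\}\,n,
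$$

*then $\eta_k=\eta^*$ on $\mathcal X^\Delta$ with probability at least $1-\delta$. The bound $\frac12$ on $\delta$ may be replaced by any fixed $\delta_0<1$, with a change in $K_l$ only.*

**Remark 1.** BJG leave the restriction on $\delta$ implicit, but their range of $k$ requires one. Take $\mu$ uniform on $[0,1]$, $\eta\equiv1$, $\Delta=\frac12$, $k=1$, and $C=\{0,1\}$ with both labels $0$. Whatever the constants, the upper bound on $k$ holds for large $n$, and the lower bound then holds for $\delta$ close enough to $1$. Yet $\eta_1(0)\ne\eta^*(0)$ almost surely. Theorem 1 holds for all $\delta\in(0,1)$.

Solving (1) for $\Delta$ gives a rate. Set

$$
\lambda:=\sqrt{\frac{\log n+\log(1/\delta)}{k}}+\Big(\frac kn\Big)^{\alpha/D},\qquad K:=\max\big\{\sqrt{3D+8},\ K_u^{-\alpha/D}\big\}.
$$

**Theorem 2 (Rates of convergence for $\Delta$).** *Under Assumptions 1–3, let $0<\delta<1$. With probability at least $1-\delta$, we have $\eta_k=\eta^*$ on $\mathcal X^{K\lambda}$ for every $C$ satisfying (2).*

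A risk bound follows if little mass lies near the decision boundary.

**Assumption 4 (Tsybakov noise condition).** For some $C_\beta$ and $\beta$, we have $\mu(\mathcal X\setminus\mathcal X^\Delta)\le C_\beta\Delta^\beta$ for all $\Delta>0$.

**Theorem 3 (Rates under the Tsybakov condition).** *Under Assumptions 1–4, let $0<\delta<1$. With probability at least $1-\delta$, for every $C$ satisfying (2),*

$$
\mu(\eta_k\ne\eta^*)\le C_\beta(K\lambda)^\beta,\qquad R-R^*\le2C_\beta(K\lambda)^{\beta+1},
$$

*where $R$ and $R^*$ are the error probabilities of $\eta_k$ and $\eta^*$ on a fresh draw from $\mathcal F$.*

**Remark 2.** Theorems 2 and 3 contain BJG's theorems with the same numbers, which also assume $k\ge K_l\log^2(1/\delta)\,n^{\alpha/(\alpha+D)}$. When (2) permits $k\asymp n^{2\alpha/(2\alpha+D)}$, we recover their rate $\lambda=\widetilde O(n^{-\alpha/(2\alpha+D)})$.

### 4.1 Impact of Minimum Pairwise Distance

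The proof uses $S_2(C)$ only to limit each vote to one corrupted example. The same argument tolerates many more.

**Proposition 1.** *If the lower bound in (1) is doubled, Theorem 1 holds with (2) replaced by the condition that every ball of radius $2(4k/(cn))^{1/D}$ contains at most $k\Delta/5$ points of $C$.*

## 5. Conclusions and Open Questions

BJG's three guarantees reduce to computing one expectation. Apart from the lower bound on the mass of balls, Euclidean geometry enters only through Lemma 1. One remaining question is which condition on a metric space is necessary as well as sufficient for a uniform guarantee. Another is the best constant in place of $1/5$ in Proposition 1.

## Appendix A. Proofs

### A.1 Supporting lemma

Call $I\subseteq\{1,\dots,n\}$ a *ball set* if $I=\{i:x_i\in B(x,\rho)\}$ for some $x$ and $\rho$.

**Lemma 1.** *Any points $x_1,\dots,x_n\in\mathbb R^D$ have at most $(2n)^{D+2}$ ball sets.*

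*Proof.* Let $V\subseteq\mathbb R^{D+2}$ be the span of the vectors $u_i:=(1,x_i,|x_i|^2)$, and let $I$ be the ball set of $B(x,\rho)$. The quantity $\rho^2-|x_i-x|^2$ is linear in $u_i$. After a slight increase of $\rho$, it is positive for $i\in I$ and negative otherwise. Rescaling gives a linear functional $f$ on $V$ with

$$
f(u_i)\ge1\quad(i\in I),\qquad f(u_i)\le-1\quad(i\notin I).
$$

Choose such an $f$ with as many equalities as possible. The $u_i$ at which equality holds span $V$. Otherwise some nonzero functional $g$ on $V$ vanishes on them, and since $g(u_j)\neq0$ for some $j$, we could move $f$ along $g$ or $-g$ until the first new equality appears.

Hence $f$, and with it $I$, is determined by a list of $D+2$ equations of the form $f(u_i)=\pm1$, with repeats allowed. There are $(2n)^{D+2}$ such lists. ∎

### A.2 Proof of Theorem 1

Assume $\Delta\le\frac12$, since otherwise $\mathcal X^\Delta$ is empty. Define $r$ by $cr^D=4k/n$. The upper bound in (1) says $r\le a\Delta^{1/\alpha}$, so $r<r_0$, and (2) says $r\le aS_2(C)$. By Assumptions 1 and 2 and the choice of $a$,

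$$
\mu(B(z,r))\ge\frac{4k}n\ \ \text{for all }z\in\mathcal X,\qquad C_\alpha(2r)^\alpha\le\frac\Delta2,\qquad 4r<S_2(C). \tag{3}
$$

The first inequality shows that $n\ge4$.

Let $m(z)$ be the number of clean examples in $B(z,r)$. Let $\sigma_i=1$ if $y_i=\eta^*(x_i)$, and $\sigma_i=-1$ otherwise. Let $\mathcal I$ be the family of ball sets $I$ such that $|I|\ge k-1$ and $x_i\in\mathcal X^{\Delta/2}$ for all $i\in I$. Define

$$
W:=n\int_{\mathcal X}2^{\,k-m(z)}\,d\mu(z)\ +\ \sum_{I\in\mathcal I}\exp\Big(\Delta\Big(1-\sum_{i\in I}\sigma_i\Big)\Big).
$$

This variable does not involve $C$. It is measurable because, for fixed $I$, being a ball set is an open condition on $(x_1,\dots,x_n)$.

**Step 1: if $W<1$, the conclusion holds.** Take any $x\in\mathcal X^\Delta$ and any $C$ satisfying (2). Some $z\in B(x,r)$ has $m(z)\ge k$, since otherwise the first term of $W$ would be at least $n\mu(B(x,r))\ge4k$. As $B(z,r)\subseteq B(x,2r)$, we get $r_k(x)\le2r$.

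By (3), $N_k(x)$ therefore contains at most one corrupted example. Its clean examples form a ball set $I$ with $|I|\ge k-1$. For $i\in I$, Assumption 3 and (3) give $|\eta(x_i)-\eta(x)|\le\Delta/2$, so $x_i\in\mathcal X^{\Delta/2}$ and $\eta^*(x_i)=\eta^*(x)$.

Thus $I\in\mathcal I$, and $W<1$ forces $\sum_{i\in I}\sigma_i>1$. The label $\eta^*(x)$ leads by at least two votes among the clean neighbors, so it still wins after one corrupted vote.

**Step 2: $\mathbb EW\le\delta$.** For each $z\in\mathcal X$, independence and (3) give

$$
\mathbb E\,2^{-m(z)}=\big(1-\tfrac12\mu(B(z,r))\big)^n\le e^{-2k}.
$$

So the first term of $W$ has mean at most $n2^ke^{-2k}\le ne^{-k}$.

For the second term, condition on the features. Then $\mathcal I$ is fixed, and the $\sigma_i$ are independent signs with means $|2\eta(x_i)-1|$. When $x_i\in\mathcal X^{\Delta/2}$ this mean is at least $\Delta$, so

$$
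\mathbb E\big[e^{-\Delta\sigma_i}\mid x_1,\dots,x_n\big]\le\cosh\Delta-\Delta\sinh\Delta=1-\int_0^\Delta t\cosh t\,dt\le e^{-\Delta^2/2}.
$$

Each summand therefore has conditional mean at most $e^{\Delta-(k-1)\Delta^2/2}\le2e^{-k\Delta^2/2}$, using $\Delta\le\frac12$. Applying in turn Lemma 1, the bound $n\ge4$ (so that $2n\le n^{3/2}$), and the lower bound in (1),

$$
\mathbb EW\le3(2n)^{D+2}e^{-k\Delta^2/2}\le n^{(3D+8)/2}e^{-k\Delta^2/2}\le\delta.
$$

By Markov's inequality, $W<1$ with probability at least $1-\delta$. ∎

### A.3 Proofs of the remaining results

*Proof of Corollary 1.* As above, we may assume $\Delta\le\frac12$, and the upper bound on $k$ then gives $n\ge4$. For $\delta\le\delta_0<1$, put $L:=\log(1/\delta)$ and $L_0:=\log(1/\delta_0)$. Then

$$
\log(n/\delta)\le(1+L)\log n\le(L_0^{-2}+L_0^{-1})\,L^2\log n.
$$

So (1) and (2) hold whenever $K_l\ge(3D+8)(L_0^{-2}+L_0^{-1})$. For $\delta_0=\frac12$, the last factor is less than $4$. ∎

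*Proof of Theorem 2.* For $\Delta=K\lambda$, the choice of $K$ gives $k\Delta^2\ge(3D+8)\log(n/\delta)$ and $K_u\Delta^{D/\alpha}\ge k/n$. These are the two inequalities in (1). ∎

*Proof of Theorem 3.* On the event of Theorem 2, the set $E:=\{\eta_k\ne\eta^*\}$ is disjoint from $\mathcal X^{K\lambda}$. Hence $\mu(E)\le C_\beta(K\lambda)^\beta$, and

$$
R-R^*=\int_E|2\eta-1|\,d\mu\le2K\lambda\,\mu(E). \qquad ∎
$$

*Proof of Proposition 1.* Put $q:=k\Delta/5$. In Section A.2, replace $k-1$ by $k-q$ in the definition of $\mathcal I$, and replace $1-\sum\sigma_i$ by $q-\sum\sigma_i$ in $W$. In Step 1, at most $q$ neighbors are corrupted and the clean lead exceeds $q$. In Step 2, each summand has conditional mean at most $e^{q\Delta-(k-q)\Delta^2/2}\le e^{-k\Delta^2/4}$. The doubled lower bound on $k$ again gives $\mathbb EW\le\delta$. ∎
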